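\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\proj}{\mathrm{proj}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\CPD}{\mathrm{CPD}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Approximation Bound for\\
Flow-Based Conformal Predictive Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow-based conformal predictive distributions turn prediction sets into
forecasts by moving base samples along the score gradient to a conformal
boundary. Harris (2026) bounds their Wasserstein error by three terms, which
account for the score, the base measure, and the flow. We give a short proof
of this bound. The displacement under the flow is an average of inverted
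gradients, and the displacement under nearest-point projection is an inverted
secant gradient, both scaled by the initial score error. The distance formula
for inversion in the unit sphere compares the two in one line. No auxiliary
ray, arclength parametrization, or curvature estimate is needed. The proof
gives an explicit constant and removes one of the original hypotheses.
\end{abstract}

\section{Introduction}

Conformal prediction describes uncertainty through sublevel sets of a
nonconformity score \citep{vovk2005}. To obtain forecasts from these sets,
\citet{harris2026} draws a random confidence level and carries a base sample
to the corresponding boundary with a gradient flow. The law of the endpoint is
a conformal predictive distribution (CPD). The flow converges by the chain
rule, and the CPD is calibrated by construction. The main theoretical result,
and the only one with a long proof, is a bound on the $W_2$ distance from the
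CPD to the true conditional distribution
\citep[Proposition~3.5]{harris2026}.

The difficulty in that bound is geometric. If a sample starts at distance $d$
from the boundary, one must show that the flow ends within a multiple of $d^2$
of the nearest boundary point. Harris compares both points with a third, where
the initial gradient ray meets the boundary. One comparison is made by
parametrizing the path by arclength, differentiating its unit tangent, and
integrating twice. The other comparison is taken as a hypothesis. We know of
no other proof of the bound.

The flow itself has a longer history. It is the continuous Newton method for
one equation in several unknowns \citep{tanabe1979}, and its local relation to
projection is well understood. \citet{marz2012} use gradient trajectories to
build retractions that agree with nearest-point projection to first order.
\citet[Lemma~2.8]{zhang2020} compares projection along a normal foliation with
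nearest-point projection, using local graphs and principal angles. Closest to
our argument, \citet[Proposition~4.5]{ariascastro2021} combine the Lagrange
condition with a Taylor expansion to show that projection onto nearby level
sets of $f$ has limiting velocity $\nabla f/\|\nabla f\|^2$. We use the same
two tools in one step. These results are asymptotic as $d\to0$. Harris's bound
concerns every $d$, with derivatives controlled only on the flow path and the
projection segment.

Here we compare the two endpoints directly. Write $a^\dagger=a/\|a\|^2$ for
inversion in the unit sphere, and let $\varepsilon_0$ be the initial score
error. The flow moves a sample by $-\varepsilon_0$ times an average of
$(\nabla S)^\dagger$. Projection moves it by $-\varepsilon_0w^\dagger$, where
$w$ is a secant approximation of $\nabla S$. Every gradient on the path is
within a multiple of $d$ of $w$, and inversion changes distances by an exact
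formula. This proves the geometric estimate, and one coupling then proves the
$W_2$ bound. No result of \citet{harris2026} is assumed: the convergence
theorem is reproved along the way.

\section{Background}\label{sec:background}

Fix a covariate $x$. As in \citet{harris2026}, outputs are represented in a
finite-dimensional Euclidean space $\mathcal Y$, with norm $\|\cdot\|$. The
score $S=S(x,\cdot)$ is continuous, and differentiable at every point of the
trajectories considered. We write $P_x^\star$ for the conditional law of the
response and $\mu_x$ for the base measure.

\subsection{Conformal Prediction}

Split conformal prediction assigns a threshold $\tau_\alpha$ to each level
$\alpha\in(0,1)$. The prediction set is $C_\alpha(x)=\{S\le\tau_\alpha\}$, and
its conformal boundary is $\partial C_\alpha(x)=\{S=\tau_\alpha\}$. A CPD is
defined only when these thresholds are finite and the boundaries are nonempty.
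We use nothing else about them. Let $\proj_{x,\alpha}$ denote nearest-point
projection onto $\partial C_\alpha(x)$.

\subsection{Inversion and Flows}

Set $a^\dagger=a/\|a\|^2$ for $a\neq0$, and $0^\dagger=0$. For nonzero $a$ and
$b$,
\begin{equation}\label{eq:inversion}
\|a^\dagger-b^\dagger\|=\frac{\|a-b\|}{\|a\|\,\|b\|},
\end{equation}
since both sides have square
$(\|a\|^2-2\langle a,b\rangle+\|b\|^2)/(\|a\|^2\|b\|^2)$. This classical
formula is familiar from the proof of Ptolemy's inequality by inversion
\citep[Chapter~5]{coxeter1967}.

For a rate $\lambda>0$, the nonconformity flow from $y_0$ solves
\begin{equation}\label{eq:flow}
y'(t)=-\lambda\,\big(S(y(t))-\tau_\alpha\big)\,\nabla S(y(t))^\dagger,
\qquad y(0)=y_0 .
\end{equation}
Its endpoint is $\Pi_{x,\alpha}(y_0)=\lim_{t\to\infty}y(t)$. The CPD and the
projected conditional law are the mixtures
\[
P_x^{\CPD}=\int_0^1(\Pi_{x,\alpha})_\#\mu_x\,d\alpha,
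\qquad
P_x^{\proj}=\int_0^1(\proj_{x,\alpha})_\#P_x^\star\,d\alpha .
\]
As in the original statement, the maps and constants being integrated are
understood to be measurable. We write $\E_\alpha$ for expectation over
$\alpha\sim\mathrm{Unif}(0,1)$.

The distance $W_2(P,Q)\in[0,\infty]$ is the infimum of
$(\E\|Y-Z\|^2)^{1/2}$ over couplings of $Y\sim P$ and $Z\sim Q$. It satisfies
the triangle inequality \citep[Chapter~6]{villani2009}. We take
$0\cdot\infty=0$.

\section{Method}\label{sec:method}

\subsection{Reaching conformal boundaries}

\paragraph{Convergence} We begin with Proposition~3.1 of \citet{harris2026}.
The argument is the standard one for Newton flows. We add the velocity formula
\eqref{eq:velocity} to the statement because the rest of the paper rests on
it.

\begin{proposition}[Convergence]\label{prop:convergence}
Let $y(t)$ solve \eqref{eq:flow} for all $t\ge0$, and put
$\varepsilon(t)=S(y(t))-\tau_\alpha$ and $\varepsilon_0=\varepsilon(0)$.
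Suppose that $\nabla S(y(t))\ne0$ whenever $\varepsilon(t)\ne0$.
\begin{enumerate}
\item We have $\varepsilon(t)=\varepsilon_0e^{-\lambda t}$, all
$\omega$-limit points of $y$ belong to $\partial C_\alpha(x)$, and
\begin{equation}\label{eq:velocity}
y'(t)=-\varepsilon_0\,\lambda e^{-\lambda t}\,\nabla S(y(t))^\dagger .
\end{equation}
\item If $\|\nabla S(y(t))\|\ge m>0$ for $t\ge T$, then $y(t)$ has a limit
$y_\infty\in\partial C_\alpha(x)$, and
\begin{equation}\label{eq:length}
\|y(t)-y_\infty\|\le\int_t^\infty\|y'(s)\|\,ds
\le\frac{|\varepsilon_0|}{m}\,e^{-\lambda t}\qquad(t\ge T).
\end{equation}
\end{enumerate}
\end{proposition}

\paragraph{Comparison with projection} The next lemma contains all of the
geometry needed for the approximation bound.

\begin{lemma}[Flow versus projection]\label{lem:comparison}
Let $S\in C^2$, let $p$ be a nearest point of $\partial C_\alpha(x)$ to $y_0$,
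and put $d=\|y_0-p\|$. Suppose that the trajectory from $y_0$ exists for all
$t\ge0$, and that
\begin{equation}\label{eq:bounds}
0<c\le\|\nabla S\|\le C_S,\qquad \|\nabla^2S\|_{\mathrm{op}}\le H_\alpha
\end{equation}
on this trajectory and on the segment $[y_0,p]$. Then, with $C=3/2+C_S/c$,
\[
\|\Pi_{x,\alpha}(y_0)-p\|\le C\,\frac{H_\alpha}{c}\,d^2 .
\]
\end{lemma}

Both results are proved in Appendix~\ref{apx:proofs}. The idea of the lemma is
that projection is itself a nonconformity flow. Consider the affine score that
agrees with $S$ at $y_0$ and $p$ and whose gradient $w$ is parallel to
$y_0-p$. Its flow runs straight from $y_0$ to $p$, with the same initial score
error as the flow of $S$. By \eqref{eq:velocity}, the two velocities differ
only in that $w^\dagger$ replaces $(\nabla S)^\dagger$. The vector $w$ is the
minimum-norm solution of the secant equation, a device familiar from
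quasi-Newton methods \citep{broyden1965}.

\subsection{Forecast skill}

\paragraph{Regularity conditions} We use two of the conditions in
\citet[Appendix~B.3]{harris2026}.
\begin{itemize}
\item[(R1)] For each $\alpha$, the projection $\proj_{x,\alpha}$ is unique and
$L_\alpha$-Lipschitz on a set of full measure under both $P_x^\star$ and
$\mu_x$. Moreover, $\E_\alpha L_\alpha^2<\infty$.
\item[(R2)] The score is $C^2$. For each $\alpha$ and $\mu_x$-almost every
$y_0$, the trajectory from $y_0$ exists for all $t\ge0$, and \eqref{eq:bounds}
holds on it and on the segment $[y_0,\proj_{x,\alpha}(y_0)]$.
\end{itemize}
Harris imposes a third condition. The ray from $y_0$ in the initial direction
of the flow must meet the boundary, first at a point $q_{x,\alpha}(y_0)$, and
\[
\kappa_{\proj}(\alpha)=\operatorname*{ess\,sup}_{y_0\sim\mu_x}
\frac{\|q_{x,\alpha}(y_0)-\proj_{x,\alpha}(y_0)\|}
{\dist(y_0,\partial C_\alpha(x))^2}
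\]
must be finite. Those conditions then define
$\bar\kappa(\alpha)=H_\alpha/c+\kappa_{\proj}(\alpha)$. We do not need the
third condition.

\begin{proposition}[$W_2$ approximation bound]\label{prop:w2}
Assume (R1) and (R2). Put $C=3/2+C_S/c$ and
$R_4(\alpha)=\E_{y\sim\mu_x}[\dist(y,\partial C_\alpha(x))^4]$. For any
$\bar\kappa(\alpha)\ge H_\alpha/c$,
\begin{equation}\label{eq:w2}
W_2(P_x^\star,P_x^{\CPD})\le W_2(P_x^\star,P_x^{\proj})
+(\E_\alpha L_\alpha^2)^{1/2}\,W_2(P_x^\star,\mu_x)
+C\big\{\E_\alpha[\bar\kappa(\alpha)^2R_4(\alpha)]\big\}^{1/2}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{apx:proofs}. Choosing
$\bar\kappa(\alpha)=H_\alpha/c+\kappa_{\proj}(\alpha)$ gives Proposition~3.5
of \citet{harris2026}, whose unspecified constant also depends on $C_S/c$.
Choosing $\bar\kappa(\alpha)=H_\alpha/c$ gives a stronger statement, in which
the cost of using the flow is controlled by derivative bounds and the starting
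distance alone.

\section{Examples}\label{sec:examples}

Two planar examples, in coordinates $(a,b)$, show the limits of the estimate.
Neither is used in the proofs.

\paragraph{The order $d^2$ is attained} Take $S(a,b)=ab$, $\tau_\alpha=0$, and
$y_0=(1,d)$ with $0<d<1$. Then $p=(1,0)$. The flow conserves $a^2-b^2$, so it
ends at $(\sqrt{1-d^2},0)$, which is at least $d^2/2$ from $p$. Here
$H_\alpha=1$, while $c=\sqrt{1-d^2}$ and $C_S=\sqrt{1+d^2}$ tend to $1$ as
$d\to0$.

\paragraph{Path curvature is not enough} Inside the original proof, the symbol
$\bar\kappa$ is also used for the smaller quantity
$\kappa_{\mathrm{flow}}+\kappa_{\proj}$. Here $\kappa_{\mathrm{flow}}$ is the
supremum of $\|D(\nabla S/\|\nabla S\|)\|_{\mathrm{op}}$ over the flow paths.
With this second meaning, \eqref{eq:w2} fails for every $C$ depending only on
$c$, $C_S$ and $H_\alpha$. This is why we use the definition given in the
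regularity conditions.

To see the failure, choose smooth functions $\theta,\psi:\mathbb R\to[0,1]$,
compactly supported in $(0,1/2)$ and $(-1,1)$ respectively, with
$\theta\not\equiv0$ and $\psi=1$ near $0$. Let $\delta>0$ be small. The
ascending gradient curve of $a+\delta b\,\theta(a)$ from the origin solves
$db/da=\delta\theta/(1+\delta b\theta')$. It reaches a positive height
$\beta=O(\delta)$ by $a=1/2$ and is horizontal afterwards. Define the $C^2$
score
\[
S(a,b)=a+\delta b\,\theta(a)+(2a-1)_+^3\,\psi(b/\beta).
\]
Let $\tau_\alpha=2$ for all $\alpha$, and let $P_x^\star=\mu_x$ be the point
mass at the origin.

The last summand of $S$ and its first two derivatives vanish on the gradient
curve. The flow therefore ends at $(2,\beta)$, and
$\kappa_{\mathrm{flow}}=O(\delta)$. On the closed unit disc we have $S\le2$,
with equality only at $(1,0)$. Since $\nabla S(0)=(1,0)$, this point is both
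the projection and the first boundary point on the ray, so $\kappa_{\proj}=0$.
The bounds \eqref{eq:bounds} hold on the path and the segment with $c=1/2$,
$C_S=7$ and $H_\alpha=24$ for all small $\delta$. The left side of
\eqref{eq:w2} exceeds $2$, but with the second meaning of $\bar\kappa$ the
right side would be $1+O(\delta)$.

\section{Discussion}

The approximation bound follows from the velocity formula
\eqref{eq:velocity}, one estimate on gradients, and the inversion formula
\eqref{eq:inversion}. The simplification lies in Lemma~\ref{lem:comparison}.
It dispenses with the ray and its hypothesis, the normalized gradient field
and its Jacobian, the arclength parametrization, and the sign of the flow
direction. The convergence argument is essentially unchanged, and our coupling
merges the two used by \citet{harris2026}.

Avoiding the ray also avoids a gap. Integrating curvature shows that the path
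ends near the ray, but it need not end near the point where the ray first
meets the boundary. In the second example these two points stay at least $1$
apart while the curvature tends to zero.

We have favored brevity over the size of $C$. Appendix~\ref{apx:constant}
shows that, at the price of using arclength, one can take $C=5/2$ and discard
$C_S$. Like the original, our bound concerns the exact flow of a $C^2$ score,
and it does not account for numerical integration error.

\begin{thebibliography}{9}

\bibitem[Arias-Castro and Qiao(2021)]{ariascastro2021}
E.~Arias-Castro and W.~Qiao.
Moving up the cluster tree with the gradient flow.
arXiv:2109.08362, 2021.

\bibitem[Broyden(1965)]{broyden1965}
C.~G. Broyden.
A class of methods for solving nonlinear simultaneous equations.
\emph{Mathematics of Computation}, 19:577--593, 1965.

\bibitem[Coxeter and Greitzer(1967)]{coxeter1967}
H.~S.~M. Coxeter and S.~L. Greitzer.
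\emph{Geometry Revisited}.
Mathematical Association of America, 1967.

\bibitem[Harris(2026)]{harris2026}
T.~A. Harris.
Flow-based conformal predictive distributions.
arXiv:2602.07633, 2026.

\bibitem[M\"arz and Macdonald(2012)]{marz2012}
T.~M\"arz and C.~B. Macdonald.
Calculus on surfaces with general closest point functions.
arXiv:1202.3001, 2012.

\bibitem[Tanabe(1979)]{tanabe1979}
K.~Tanabe.
Continuous Newton--Raphson method for solving an underdetermined system of
nonlinear equations.
\emph{Nonlinear Analysis}, 3:495--503, 1979.

\bibitem[Villani(2009)]{villani2009}
C.~Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2009.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, 2005.

\bibitem[Zhang(2020)]{zhang2020}
R.~Zhang.
Newton retraction as approximate geodesics on submanifolds.
arXiv:2006.14751, 2020.

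\end{thebibliography}

\appendix

\section{Proofs}\label{apx:proofs}

\subsection{Proof of Proposition~\ref{prop:convergence}}

\begin{proof}
Since $\langle a,a^\dagger\rangle=1$ for $a\ne0$, the chain rule gives
$\varepsilon'=-\lambda\varepsilon$. Hence
$\varepsilon(t)=\varepsilon_0e^{-\lambda t}$, and by continuity
$S=\tau_\alpha$ at every $\omega$-limit point. Substitution into
\eqref{eq:flow} gives \eqref{eq:velocity}. In part~2, \eqref{eq:velocity}
bounds the speed by $|\varepsilon_0|\lambda e^{-\lambda t}/m$ for $t\ge T$.
This is integrable, so $y(t)$ converges, and integrating gives
\eqref{eq:length}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:comparison}}

\begin{proof}
If $d=0$, the trajectory is constant and there is nothing to prove. Otherwise
$\varepsilon_0=S(y_0)-S(p)\neq0$. Write $g(t)=\nabla S(y(t))$, and define the
secant gradient $w=\varepsilon_0(y_0-p)/d^2$. Then
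\[
\|w\|=|\varepsilon_0|/d,\qquad p=y_0-\varepsilon_0w^\dagger .
\]

\textbf{Step 1 (the gradients are close to $w$).}
The point $p$ minimizes the distance to $y_0$ on $\{S=\tau_\alpha\}$, and
$\nabla S(p)\ne0$. By the Lagrange condition, $\nabla S(p)$ is parallel to
$y_0-p$, as is $w$. Taylor's theorem on the segment therefore gives
\[
\|w-\nabla S(p)\|
=\frac{|\varepsilon_0-\langle\nabla S(p),y_0-p\rangle|}{d}
\le\frac{H_\alpha d}{2}.
\]
By \eqref{eq:length} and the mean value theorem, the trajectory has length at
most $|\varepsilon_0|/c\le C_Sd/c$. Integrating the Hessian along the segment
from $p$ to $y_0$, and then along the trajectory, gives
$\|g(t)-\nabla S(p)\|\le H_\alpha(d+C_Sd/c)$. Thus
\[
\|g(t)-w\|\le CH_\alpha d\qquad\text{for all }t\ge0 .
\]

\textbf{Step 2 (inversion).}
Integrate \eqref{eq:velocity}, use $\int_0^\infty\lambda e^{-\lambda t}dt=1$,
and apply \eqref{eq:inversion}:
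\begin{align*}
\|\Pi_{x,\alpha}(y_0)-p\|
&=|\varepsilon_0|\,\Big\|\int_0^\infty\lambda e^{-\lambda t}
\big(g(t)^\dagger-w^\dagger\big)\,dt\Big\|\\
&\le|\varepsilon_0|\,\sup_{t\ge0}\frac{\|g(t)-w\|}{\|g(t)\|\,\|w\|}
\le\frac dc\cdot CH_\alpha d .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:w2}}

\begin{proof}
Take any coupling $(Y,Z)$ of $P_x^\star$ and $\mu_x$, and an independent
$\alpha\sim\mathrm{Unif}(0,1)$. Then $\proj_{x,\alpha}(Y)\sim P_x^{\proj}$ and
$\Pi_{x,\alpha}(Z)\sim P_x^{\CPD}$. Passing through $\proj_{x,\alpha}(Z)$,
condition (R1) and Lemma~\ref{lem:comparison} give, almost surely,
\[
\|\proj_{x,\alpha}(Y)-\Pi_{x,\alpha}(Z)\|
\le L_\alpha\|Y-Z\|+C\,\bar\kappa(\alpha)\,\dist(Z,\partial C_\alpha(x))^2 .
\]
By Minkowski's inequality and independence,
\[
W_2(P_x^{\proj},P_x^{\CPD})
\le(\E_\alpha L_\alpha^2)^{1/2}(\E\|Y-Z\|^2)^{1/2}
+C\big\{\E_\alpha[\bar\kappa(\alpha)^2R_4(\alpha)]\big\}^{1/2}.
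\]
Take the infimum over couplings and add $W_2(P_x^\star,P_x^{\proj})$. The
triangle inequality gives \eqref{eq:w2}.
\end{proof}

\section{An Absolute Constant}\label{apx:constant}

This appendix is a refinement and is not needed for the results above.

\begin{proposition}[Absolute constant]
Lemma~\ref{lem:comparison} and Proposition~\ref{prop:w2} hold with $C=5/2$,
even without the upper bound $\|\nabla S\|\le C_S$.
\end{proposition}

\begin{proof}
It suffices to treat the lemma with $d>0$. Negating $S$ and $\tau_\alpha$
leaves the flow unchanged, so assume $S(y_0)<\tau_\alpha$. Put
$n=\nabla S/\|\nabla S\|$, $u=(p-y_0)/d$ and $\gamma(s)=y_0+su$. The Lagrange
condition gives $n(p)=\pm u$. The sign is positive because $S<\tau_\alpha$ on
$[y_0,p)$.

Parametrize the trajectory by arclength as $\eta:[0,\ell]\to\mathcal Y$, so
that $\eta'=n(\eta)$. We have $\ell<\infty$ by \eqref{eq:length}, and
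$\ell\ge d$ because the trajectory ends on the boundary. Integrating the
Hessian along the two curves from $y_0$ gives
\[
\|\nabla S(\eta(s))-\nabla S(\gamma(r))\|\le H_\alpha(s+r)
\qquad(0\le r,s\le d).
\]
The map $a\mapsto\hat a=a/\|a\|$ is $(1/c)$-Lipschitz on $\{\|a\|\ge c\}$,
since $\|a-b\|^2=(\|a\|-\|b\|)^2+\|a\|\|b\|\|\hat a-\hat b\|^2$. Taking first
$r=d$ and then $r=s$, we obtain
\begin{align*}
\|\eta(d)-p\|&\le\int_0^d\|n(\eta(s))-n(p)\|\,ds\le\frac{3H_\alpha d^2}{2c},\\
\tau_\alpha-S(\eta(d))
&=\int_0^d\big(\langle\nabla S(\gamma(s)),u\rangle
-\|\nabla S(\eta(s))\|\big)\,ds\le H_\alpha d^2 .
\end{align*}
The score increases along $\eta$ at rate at least $c$, so the second line
gives $\ell-d\le H_\alpha d^2/c$. Hence
$\|\eta(\ell)-p\|\le(\ell-d)+\|\eta(d)-p\|\le\frac52H_\alpha d^2/c$.
\end{proof}

\end{document}
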